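# A Short Proof of the Ericsson–Grip Jitter Bound for Sampling in Shift-Invariant Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be the shift-invariant space generated by $\varphi=h\cdot\operatorname{sinc}$, where $h$ is continuous, $h(0)=1$ and $h(x)=O(|x|^{-\nu})$ for some $\nu>0$. For such $h$ with integrable Fourier transform, Ericsson and Grip found an explicit function $S$ such that every $f\in V$ is stably determined by its samples $f(k+\varepsilon_k)$ if $\sup_k|\varepsilon_k|\le\varepsilon$ and $S(\varepsilon)<1$. We derive their theorem from one $l_2$ estimate, proved with the Cauchy–Schwarz and triangle inequalities. The same estimate shows that the translates of $\varphi$ form a Riesz basis and that $S(1/2)\ge1$, two facts that previously needed separate theorems. It also sharpens $S$. Finally, we determine the degenerate $h$ for which two side assertions of the original statement, continuity of $S$ and solvability of $S(\varepsilon)=1$, fail.

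*Keywords:* shift-invariant space, irregular sampling, jitter, Riesz basis, reproducing kernel

## 1. Introduction

The integer translates of a function $\varphi\in L_2(\mathbb R)$ span a *shift-invariant space* $V$. If the elements of $V$ can be recovered from their values at the integers, it is natural to ask how far the sampling points may be moved before stable recovery is lost. A displacement that is always tolerated is called a *jitter bound*.

Sharp answers are known for special generators. The threshold is $1/4$ for $\varphi=\operatorname{sinc}$, by Kadec's theorem [4]. For continuous integrable totally positive generators it is $1/2$, measured from a suitable translate of $\mathbb Z$ [1, Theorem 1.2]. The main theorem of Ericsson and Grip [3, Theorem 5] gives a computable bound for a broad class of generators of the form $h\cdot\operatorname{sinc}$ with a decaying window $h$. It requires neither positivity nor band limitation.

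This paper gives a short, self-contained proof of that theorem. Section 2 defines the bound and compares our argument with earlier ones. Section 3 contains the theorem and its proof. In Section 4 we evaluate the sharpened bound for the sinc function. We also show by an example that the continuity assertion of [3] needs an exception, although the sampling assertion needs none.

### Notation

The norms of $l_2=l_2(\mathbb Z)$, of $L_2(\mathbb R)$ and of operators on them are all written $\|\cdot\|$. We put $\varphi_k=\varphi(\cdot-k)$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, extended continuously to $0$. Perturbations $\varepsilon_k$ are real, and $\varepsilon$ always lies in $[0,1/2]$. Results from [3] and [5] are numbered as in the preprint versions.

## 2. Preliminaries

A *Riesz basis* for a Hilbert space is the image of the standard basis of $l_2$ under an isomorphism, that is, a bounded linear bijection. If evaluation at $x$ is bounded on a Hilbert space $V$ of functions, the *reproducing kernel* $q_x\in V$ is defined by $f(x)=\langle f,q_x\rangle$. When $(q_{x_k})$ is a Riesz basis, the samples $f(x_k)$ are the coefficients of $f$ in the dual basis, so they determine $f$ stably.

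We let $V$ be the closed span of $(\varphi_k)_{k\in\mathbb Z}$ in $L_2(\mathbb R)$, where

$$\varphi=h\cdot\operatorname{sinc},\qquad h\colon\mathbb R\to\mathbb C\text{ is continuous},\qquad h(0)=1,\qquad h(x)=O(|x|^{-\nu})\tag{1}$$

as $|x|\to\infty$, for some $\nu>0$.

This includes the setting of [3, Theorem 5]. There $\widehat\varphi=\chi_{[-\pi,\pi]}*g$, where $g\in L_1(\mathbb R)$, $\int g=1$, and the inverse Fourier transform $\check g$ is $O(|x|^{-\nu})$. Fourier inversion gives (1) with $h(x)=2\pi\check g(x)=\int g(\xi)e^{ix\xi}\,d\xi$.

### 2.1. The jitter function

For $c\in l_2$ and $n\ge1$, set

$$f_c(x)=\sum_{j\in\mathbb Z}c_j\varphi(x-j),\qquad (Ac)_k=\sum_{l\ne0}(-1)^l\,\frac{h(l)}{l}\,c_{k-l},$$

$$G_n(\varepsilon)=\max\bigl\{\,|l\,h(l+\alpha)-(l+\alpha)h(l)|\;:\;l=\pm n,\ |\alpha|\le\varepsilon\,\bigr\}.$$

Since $h(x)/x=O(|x|^{-1-\nu})$ and $G_n(1/2)=O(n^{1-\nu})$,

$$\text{the series for }f_c(x)\text{ converges absolutely},\qquad \|A\|<\infty,\qquad\sum_{n\ge1}\frac{G_n(1/2)}{n^2}<\infty.\tag{2}$$

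We use the decay of $h$ only through (2).

The function of Ericsson and Grip is $S=MK$, where

$$M(\varepsilon)=\sup_{|\alpha|\le\varepsilon}\left|\frac{\alpha}{h(\alpha)}\right|,\qquad K(\varepsilon)=\|A\|+2\left(\sum_{n\ge1}\frac{G_n(\varepsilon)}{n(n-\varepsilon)}\ \sum_{n\ge1}\frac{G_n(\varepsilon)}{n^2-\varepsilon^2}\right)^{1/2}.\tag{3}$$

If $h$ has a zero in $[-\varepsilon,\varepsilon]$, we put $M(\varepsilon)=S(\varepsilon)=\infty$. In [3] the definition is written with $\check g$ in place of $h$ and with the adjoint of $A$. Neither change affects $S$.

Our proof leads to the function $S_*=MK_*$, with the same convention at zeros of $h$, where

$$K_*(\varepsilon)=\|A\|+2\sum_{n\ge1}G_n(\varepsilon)\,\frac{\sqrt{n^2+\varepsilon^2}}{n(n^2-\varepsilon^2)}.\tag{4}$$

### 2.2. Earlier methods

Proving that a system is a basis by showing that an operator lies within distance less than $1$ of the identity goes back to Paley and Wiener; see [7]. The proof in [3] combines this principle with three separate arguments.

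1. The translates $\varphi_k$ are shown to form a Riesz basis by studying the periodization of $|\widehat\varphi|^2$ [3, Theorem 2].
2. The sampling matrix is divided by its diagonal, and the off-diagonal part is split into a convolution and a remainder. Schur's test [6] bounds the remainder, and the resulting row and column sums are then estimated [3, Theorem 4 and Corollary 1].
3. The inequality $S(1/2)\ge1$ is deduced from a theorem on failure of the frame property [3, Theorem 1], which rests on [2, Proposition 3.1].

We keep the division by the diagonal and the comparison with $A$. Both are due to Ericsson and Grip and are built into (3). For $h\equiv1$, Ramos and Sousa [5, Section 3.1] also compare with $A$, and they dominate the remainder by a single convolution. Summing a perturbation term by term with the triangle inequality is familiar from Kadec's proof as well.

In the present setting, estimating each term separately gives $2\sum_n G_n(\varepsilon)/(n(n-\varepsilon))$, which is too large for (3). We instead take the terms $n$ and $-n$ together: a point that moves towards one of two opposite neighbours moves away from the other. This replaces the estimates in the second argument. The first and third arguments become unnecessary, because their conclusions follow from the same estimate at particular sampling points.

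## 3. Main results

Call $h$ *degenerate* if it has a zero in $[-1/2,1/2]$ and vanishes on $[l-\rho,l+\rho]$ for every integer $l\neq0$, where $\rho$ is the smallest modulus of a zero.

**Theorem 1.** *Assume (1). Then $(\varphi_k)$ is a Riesz basis for $V$, and $V$ is a space of continuous functions with reproducing kernels $q_x$. Moreover:*

*(i) If $S(\varepsilon)<1$ and $\sup_k|\varepsilon_k|\le\varepsilon$, then $(q_{k+\varepsilon_k})_{k\in\mathbb Z}$ is a Riesz basis for $V$.*

*(ii) $S$ is nondecreasing, $S(0)=0$ and $S(1/2)\ge1$.*

*(iii) If $h$ is not degenerate, then $S\colon[0,1/2]\to[0,\infty]$ is continuous, and the solutions of $S(\varepsilon)=1$ form a point or a closed interval in $(0,1/2]$. If $h$ is degenerate, then $S=0$ on $[0,\rho)$ and $S=\infty$ on $[\rho,1/2]$.*

*Finally, $S_*\le S$, and (i)–(iii) also hold for $S_*$.*

In [3] the first conclusion of (iii) is stated without excluding degenerate $h$. Section 4.2 shows that no other convention at the zeros of $h$ would make that statement true.

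The proof rests on the following estimate.

**Lemma 1.** *Assume (1). If $c\in l_2$ and $\sup_k|\varepsilon_k|\le\varepsilon\le1/2$, then*

$$f_c(k+\varepsilon_k)=\varphi(\varepsilon_k)\,c_k+\frac{\sin\pi\varepsilon_k}{\pi}\,r_k,\qquad\text{where}\quad\|r\|\le K_*(\varepsilon)\|c\|\le K(\varepsilon)\|c\|.\tag{5}$$

*Proof of Lemma 1.* Since $\sin\pi(l+\alpha)=(-1)^l\sin\pi\alpha$, the identity holds with

$$r_k=\sum_{l\ne0}(-1)^l\,\frac{h(l+\varepsilon_k)}{l+\varepsilon_k}\,c_{k-l}.$$

Subtract $(Ac)_k$ and group the terms $l=\pm n$. By the definition of $G_n$,

$$|r_k-(Ac)_k|\le\sum_{n\ge1}\frac{G_n(\varepsilon)}{n}\left[\frac{|c_{k-n}|}{n+\varepsilon_k}+\frac{|c_{k+n}|}{n-\varepsilon_k}\right].$$

By the Cauchy–Schwarz inequality in $\mathbb R^2$, the square of the bracket is at most

$$\frac{2(n^2+\varepsilon_k^2)}{(n^2-\varepsilon_k^2)^2}\bigl(|c_{k-n}|^2+|c_{k+n}|^2\bigr)\le\frac{2(n^2+\varepsilon^2)}{(n^2-\varepsilon^2)^2}\bigl(|c_{k-n}|^2+|c_{k+n}|^2\bigr).$$

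As a sequence in $k$, the bracket therefore has norm at most $2\|c\|\sqrt{n^2+\varepsilon^2}/(n^2-\varepsilon^2)$. The triangle inequality in $l_2$ gives $\|r\|\le K_*(\varepsilon)\|c\|$.

Since $n^2+\varepsilon^2\le n(n+\varepsilon)$, we have

$$\frac{\sqrt{n^2+\varepsilon^2}}{n(n^2-\varepsilon^2)}\le\left(\frac1{n(n-\varepsilon)}\cdot\frac1{n^2-\varepsilon^2}\right)^{1/2}.$$

Multiplying by $G_n(\varepsilon)$, summing and applying Cauchy–Schwarz gives $K_*\le K$. $\square$

*Proof of Theorem 1.* Lemma 1 gives $S_*\le S$. We write the proof for $S$. It is the same for $S_*$, with $K_*$ in place of $K$.

*The factors of $S$.* Each of $G_n(\varepsilon)$ and $M(\varepsilon)$ is the maximum over $[-\varepsilon,\varepsilon]$ of a continuous function with values in $[0,\infty]$. Hence each is continuous and nondecreasing. The series in $K$ converge uniformly by (2), so $K$ is finite, continuous and nondecreasing. As $M(0)=0$, it follows that $S$ is nondecreasing and that $S(\varepsilon)\to S(0)=0$ when $\varepsilon\to0$.

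*The sampling operator.* Given $(\varepsilon_k)$ with $|\varepsilon_k|\le1/2$, let $Tc=(f_c(k+\varepsilon_k))_k$. By (5),

$$\|Tc\|\le C\|c\|,\qquad C=\|\varphi\|_\infty+K(1/2)/\pi.\tag{6}$$

Suppose now that $\sup_k|\varepsilon_k|\le\varepsilon$ and $S(\varepsilon)<1$. Then $\varphi$ has no zero in $[-\varepsilon,\varepsilon]$, so the diagonal operator $D$ with entries $\varphi(\varepsilon_k)$ is invertible. Dividing (5) by $\varphi(\varepsilon_k)$ gives

$$(D^{-1}Tc-c)_k=\frac{\varepsilon_k}{h(\varepsilon_k)}\,r_k,\qquad\text{so}\qquad\|D^{-1}T-I\|\le S(\varepsilon)<1.$$

By the Neumann series,

$$T\text{ is an isomorphism of }l_2\qquad\text{and}\qquad\|Tc\|\ge d(\varepsilon)\|c\|,\tag{7}$$

where $d(\varepsilon)=(1-S(\varepsilon))\min_{|\alpha|\le\varepsilon}|\varphi(\alpha)|>0$. We apply this to three choices of sampling points.

*Constant perturbations.* Fix $\delta\in(0,1/2]$ with $S(\delta)<1$. Take $\varepsilon_k\equiv\alpha$, and use (6) for $|\alpha|\le1/2$ and (7) for $|\alpha|\le\delta$. This gives $\sup_x|f_c(x)|\le C\|c\|$ and

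$$2\delta\,d(\delta)^2\|c\|^2\le\int_{-1/2}^{1/2}\sum_k|f_c(k+\alpha)|^2\,d\alpha=\|f_c\|^2\le C^2\|c\|^2.$$

The upper bounds, applied to the tails of $c$, show that $\sum_jc_j\varphi_j$ converges uniformly and in $L_2$. The lower bound then shows that $U\colon c\mapsto f_c$ is an isomorphism of $l_2$ onto $V$. Thus $(\varphi_k)$ is a Riesz basis, the elements of $V$ are continuous, and point evaluations are bounded.

*The perturbations in (i).* By (7), the map $TU^{-1}\colon f\mapsto(\langle f,q_{k+\varepsilon_k}\rangle)_k$ is an isomorphism of $V$ onto $l_2$. Its adjoint is an isomorphism that sends the standard basis to $(q_{k+\varepsilon_k})$. This proves (i).

*Two coinciding points.* Take $\varepsilon_0=1/2$, $\varepsilon_1=-1/2$ and all other $\varepsilon_k=0$. Then $(Tc)_0=(Tc)_1$ for every $c$, so $T$ is not onto. By (7), this forces $S(1/2)\ge1$, which completes (ii).

*Continuity.* The product $S=MK$ is continuous unless $M(\varepsilon)=\infty$ and $K(\varepsilon)=0$ for some $\varepsilon$. The first equality says that $h$ has a zero in $[-\varepsilon,\varepsilon]$. The second says that $A=0$ and all $G_n(\varepsilon)=0$, or equivalently that $h$ vanishes on $[l-\varepsilon,l+\varepsilon]$ for all integers $l\ne0$. So such an $\varepsilon$ exists exactly when $h$ is degenerate. In that case $K=0$ on $[0,\rho]$, and $S$ is as stated. Otherwise $S$ is continuous, and (ii) and the intermediate value theorem give (iii). $\square$

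**Remark 1.** The intermediate bound [3, Theorem 4], which is used there for B-splines, was not needed above. Under (1) it can also be read off from the formula for $r_k$. Put

$$b_l(\alpha)=\left|\frac{h(l+\alpha)}{l+\alpha}-\frac{h(l)}l\right|,\qquad w_l=\max_{|\alpha|\le\varepsilon}b_l(\alpha).$$

Cauchy–Schwarz gives $|r_k-(Ac)_k|^2\le\sum_{l\ne0}b_l(\varepsilon_k)\cdot\sum_{l\ne0}w_l|c_{k-l}|^2$. Summing over $k$, we see that $\|r\|\le K(\varepsilon)\|c\|$, and hence (i), remain true with $K(\varepsilon)$ replaced by

$$\|A\|+\Bigl(\sum_{l\ne0}w_l\cdot\sup_{|\alpha|\le\varepsilon}\sum_{l\ne0}b_l(\alpha)\Bigr)^{1/2}.$$

This computation is Schur's test, as applied in [3].

## 4. Examples

### 4.1. The sinc function ($h\equiv1$)

This window does not decay, but it satisfies (2), so the proofs above apply unchanged. Indeed, the series for $f_c(x)$ and $(Ac)_k$ converge absolutely by Cauchy–Schwarz, and $G_n(\varepsilon)=M(\varepsilon)=\varepsilon$. Also $\|A\|=\pi$ by Parseval's formula, since $\sum_{l\ne0}(-1)^le^{il\xi}/l=-i\xi$ on $(-\pi,\pi)$.

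We use $\sqrt{n^2+\varepsilon^2}\le n+\varepsilon^2/(2n)$ together with the classical sums

$$\sum_{n\ge1}\frac{2\varepsilon^2}{n^2-\varepsilon^2}=1-\pi\varepsilon\cot\pi\varepsilon,\qquad\sum_{n\ge1}\frac1{n^4}=\frac{\pi^4}{90}.$$

They give

$$S_*(\varepsilon)\le1-\pi\varepsilon(\cot\pi\varepsilon-1)+\frac{\pi^4\varepsilon^4}{90(1-\varepsilon^2)}.$$

For $\varepsilon=0.249$, convexity of the cotangent on $(0,\pi/2)$ gives $\cot\pi\varepsilon-1\ge0.002\pi$. The subtracted term then exceeds $0.0049$, while the last term is below $0.0045$. Hence $0.249$ is a jitter bound. The corresponding values are $0.2463$ in [3] and $0.239$ in [5], and Kadec's sharp threshold is $1/4$.

### 4.2. A degenerate window

Let $g(\xi)=\frac1{8\pi}\operatorname{sinc}^2\bigl(\frac{\xi}{8\pi}\bigr)$. Then $g\in L_1(\mathbb R)$, $\int g=1$ and $h(x)=\max(1-4|x|,0)$, so all hypotheses of [3, Theorem 5] hold.

Here $K\equiv0$. Thus $S=0$ on $[0,1/4)$, while $MK$ has the form $\infty\cdot0$ on $[1/4,1/2]$. Any continuous extension of $S$ from $[0,1/4)$ would have $S(1/4)=0$. But every $f\in V$ vanishes at $1/4$, so $q_{1/4}=0$ and $1/4$ is not a jitter bound. Therefore, however $\infty\cdot0$ is interpreted, the continuity assertion and the sampling assertion cannot both hold for this window.
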